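# Self-Tuned Criticality of Adaptive Scheduling with Reconfiguration Delay: Saturated Networks under Power-Law Hysteresis

Claude

*Autonomous unpublished manuscript*

**Abstract.** The adaptive policies of Wang and Javidi reconfigure an optical network only when the gain in schedule weight exceeds a sublinear hysteresis function. This paper asks which operating point they adapt to. We fix the network, take power-law hysteresis and bounded i.i.d. arrivals, and let the load $\rho$ tend to one. When no active queue has spare capacity in the limit and no single schedule can carry the traffic, the policy tunes itself to the edge of stability. Its duty cycle exceeds the load by only $o(1-\rho)$, and the maximum weight concentrates at an explicit deterministic level. That level depends neither on the arrival variances nor on whether proposals come from MaxWeight, pipelined MaxWeight, random sampling or a Hamiltonian walk. Fluctuations about it are Gaussian when the hysteresis exponent exceeds $1/3$. The scaled queue matrix converges to the invariant law of a driftless reflected Brownian motion in a polytope, which is the uniform law when the variances are equal. For traffic with spare capacity we prove two-sided bounds of matching order, provided some bottleneck queue has rate below one.

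## I. Introduction

Optical circuit switches offer data centers high bandwidth at low power, but they carry no traffic for $\Delta_r$ slots whenever their circuits change. A network at load $\rho$ must therefore keep its schedules for at least $\Delta_r/(1-\rho)$ slots on average. A frame-based scheduler meets this requirement by being told the load in advance.

Wang and Javidi [1], building on [2], removed the need for that knowledge. Their $g$-adaptive variant of a policy $\pi$ accepts a proposal of $\pi$ only if the gain in weight exceeds a sublinear function $g$ of the proposed weight. They prove that it is throughput optimal when $\pi$ is close to MaxWeight. Their explanation is a feedback loop: longer queues raise the threshold, and a higher threshold lengthens the schedules, until the duty cycle exceeds the load.

Where does this feedback stop? Stability alone allows any duty cycle between $\rho$ and $1$. It also does not say whether the threshold settles at one value or keeps wandering. Later analyses [3], [5] bound expected queue lengths in heavy traffic, but we know of none that determines the steady-state distribution.

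We answer the question for $g(x)=(1-\gamma)x^{1-\delta}$, bounded i.i.d. arrivals with rates $\rho\nu$, and $\rho\to1$. The topology is fixed but arbitrary. Suppose that $\nu$ is *saturated*, meaning that no positive entry can be raised within the capacity region, and that $\nu$ is not itself a schedule. Then the maximum weight concentrates at the level $\ell$ given by
$$g(\ell)=\frac{\Delta_r}{1-\rho}\sum_{i,j}\nu_{ij}(1-\nu_{ij}).$$
The duty cycle is $\rho+O(1/\ell)$, with an explicit coefficient, so reconfigurations consume asymptotically all of the spare capacity. We also identify the limit law of the queue matrix divided by $\ell$. For $\delta<2/3$ we prove a central limit theorem for the maximum weight.

Section II describes the model and Section III states the results. Section IV explains the mechanism and compares it with earlier work. Section V concludes, and the Appendix contains the proofs.

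## II. System Model

### A. The Network Model

We use the slotted model of [1], with $N$ top-of-rack switches and an edge queue for each source–destination pair. Queues that receive no traffic are discarded. Vectors are indexed by the remaining *active* queues $q=(i,j)$. We write $|\cdot|$ for the Euclidean norm and $\|L\|=\sum_qL_q$ for the total queue length.

The schedule $S(t)$ belongs to a finite set $\mathcal S$ of $0/1$ vectors, and
$$L(t+1)=L(t)-D(t)+A(t).$$
A reconfiguration at time $t$ *blocks* the $\Delta_r\ge1$ slots $t,\dots,t+\Delta_r-1$. In a blocked slot $D(t)=0$. Otherwise $D_q(t)=S_q(t)\mathbf 1\{L_q(t)>0\}$.

Let $\mathcal D$ be the set of $0/1$ vectors dominated by a schedule. The closed capacity region is $\mathcal C=\operatorname{conv}\mathcal D$. Fix $\nu\in\mathcal C$ with positive entries such that $s\nu\notin\mathcal C$ for all $s>1$. We study the systems with load $\rho=1-\epsilon$ as $\epsilon\to0$.

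**Assumption 1.** Arrivals are independent across queues, i.i.d. over time, and bounded by a constant $A_{\max}$. Their mean is $\lambda=(1-\epsilon)\nu$. Their covariance matrix tends to $\Sigma=\operatorname{diag}(\sigma_q^2)$, with every $\sigma_q>0$.

### B. Adaptive Policies

In each slot, blocked or not, a policy $\pi$ proposes a schedule $\Pi(t)$. Write $W^\pi(t)=\langle L(t),\Pi(t)\rangle$ and $W^*(t)=\max_{S\in\mathcal S}\langle L(t),S\rangle$.

**Definition 1** ([1]). The **$g$-adaptive variant** of $\pi$ reconfigures to $S(t)=\Pi(t)$ if
$$W^\pi(t)-\langle L(t),S(t-1)\rangle>g(W^\pi(t)),\tag{1}$$
and keeps $S(t)=S(t-1)$ otherwise.

Throughout, $g(x)=(1-\gamma)x^{1-\delta}$ with fixed $\gamma,\delta\in(0,1)$. When $\pi$ is MaxWeight, the resulting policy is Adaptive MaxWeight (AMW).

Let $\mathcal F_t$ be the history through the decision in slot $t$. The arrivals $A(t)$ are independent of $\mathcal F_t$.

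**Assumption 2.** There is a constant $G$, independent of $\epsilon$, with the following property. Call slot $s$ *good* if $W^\pi(s)\ge W^*(s)-G$. Given $\mathcal F_t$, the expected wait until the first good slot after $t$ is at most $G$.

This covers Examples 1–4 of [1]. Under MaxWeight and pipelined MaxWeight every slot is good. Under the Tassiulas policy with uniform sampling, each slot is good with conditional probability at least $1/|\mathcal S|$. The Hamiltonian walk reaches the present MaxWeight schedule within $|\mathcal S|$ slots, during which weights change by a bounded amount.

All results concern an arbitrary stationary version of the system, indexed by $t\in\mathbb Z$. For the four examples one exists, by Foster's criterion and the drift estimate in Appendix B. We omit $t$ when no confusion can arise.

**Definition 2.** The **duty cycle** $DC$ is the stationary probability that a slot is not blocked. The **mean schedule duration** is the reciprocal of the stationary probability of a reconfiguration.

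### C. Saturated Traffic

**Definition 3.** Queue $q$ is **tight** if any increase of $\nu_q$ alone takes $\nu$ out of $\mathcal C$. The direction $\nu$ is **saturated** if every active queue is tight.

In a non-blocking network, $\nu$ is saturated exactly when each active queue uses a fully loaded port. This includes every doubly stochastic $\nu$, and hence both traffic classes simulated in [1]. Define
$$\kappa_-=\sum_{q\text{ tight}}\nu_q(1-\nu_q),\qquad \kappa_+=\sum_q\nu_q(1-\nu_q),\qquad \ell_\pm=\left(\frac{\kappa_\pm\Delta_r}{(1-\gamma)\epsilon}\right)^{\frac1{1-\delta}}.\tag{2}$$

**Assumption 3.** Some tight queue has $\nu_q<1$, that is, $\kappa_->0$.

We write $\ell=\ell_-$. For saturated traffic $\ell=\ell_+$ as well, and we write $\kappa=\kappa_\pm$.

The normal cone of $\mathcal C$ at $\nu$ and its cross-section are
$$K=\{x:\langle x,\nu-D\rangle\ge0\ \ \forall D\in\mathcal D\},\qquad \Omega=\{x\in K:\langle\nu,x\rangle=1\}.$$
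Each entry of $\nu$ can be lowered within $\mathcal C$, so $K$ lies in the nonnegative orthant. Hence $\Omega$ is a nonempty compact polytope. Let $P$ be the orthogonal projection onto the span of $K$, and put
$$u=P\nu,\qquad Q=P-uu^{\mathsf T}/|u|^2.$$
Thus $Q$ projects onto the directions parallel to $\Omega$.

## III. Main Results

Assumptions 1–3 are in force throughout. The positive constants $c,C$ may depend on $\mathcal S,\nu,g,\Delta_r,A_{\max}$ and $G$, but not on $\epsilon$. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(\epsilon^k)$ for every $k$. Set
$$\Lambda=\log^2(1/\epsilon),\qquad r=\Lambda^2\big(\sqrt{\ell/\epsilon}+\epsilon\ell\big).$$
Note that $r/\ell$ tends to zero polynomially fast in $\epsilon$.

### A. The Operating Point

**Theorem 1.** *With overwhelming probability,*
$$\ell_--Cr\le W^*\le\ell_++Cr.\tag{3}$$
*Moreover, $\mathbb E\|L\|=\Theta(\epsilon^{-1/(1-\delta)})$. If $\nu$ is saturated, then $\mathbb E|W^*/\ell-1|^k\to0$ for every $k\ge1$.*

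The proof, in Appendix A, has two parts. An explicit correction term first converts the irregular sequence of reconfigurations into a drift that is controlled in every slot. A tilted distance to $\ell_\pm\Omega$ then serves as a Lyapunov function. The tilt absorbs the slots in which the installed schedule wastes capacity.

The next theorem measures the margin that the policy leaves itself.

**Theorem 2.** *If $\nu$ is saturated, then*
$$DC=\rho+\frac{\operatorname{tr}(Q\Sigma)+o(1)}{2\ell}.\tag{4}$$
*In particular $DC-\rho=o(1-\rho)$. The mean schedule duration is $(1+o(1))\Delta_r/(1-\rho)$.*

### B. The Limit Law

The level of the queue matrix is deterministic, but its shape remains random unless $\Omega$ is a single point.

**Theorem 3.** *Let $\nu$ be saturated.*

*(a) The matrix $L/\ell$ converges in distribution to the unique invariant law of Brownian motion in $\Omega$ with zero drift, covariance $Q\Sigma Q$ and normal reflection. If all $\sigma_q$ are equal, this is the uniform law on $\Omega$.*

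*(b) If $\delta<2/3$, then*
$$\frac{W^*-\ell}{\sqrt{\ell/\epsilon}}\ \Rightarrow\ \mathcal N\!\left(0,\ \frac{u^{\mathsf T}\Sigma u}{2(1-\delta)|u|^2}\right).$$
*This convergence holds jointly with (a), and the two limits are independent.*

None of these limits involves $\pi$. The restriction on $\delta$ in (b) comes from the term $\epsilon\ell$ in $r$, which reaches the Gaussian scale at $\delta=2/3$. That term cannot be removed.

**Proposition 1.** *Let $\nu$ be saturated with $\sum_q\nu_q(1-2\nu_q)>0$, and let $\delta>1/2$. Under AMW, $\mathbb EW^*\le\ell-c\epsilon\ell$ for all small $\epsilon$.*

For AMW and such $\nu$, the width $r$ in Theorem 1 is therefore optimal up to its logarithmic factor for every $\delta\in(0,1)$.

### C. Non-Blocking Networks

**Corollary 1.** *Let the network be non-blocking. Let $\nu$ be doubly stochastic with exactly $d\ge2$ positive entries in each row and column. Then $\|L\|/(d\ell)\to1$ in mean, where*
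$$\ell=\left(\frac{(N-\sum_q\nu_q^2)\,\Delta_r}{(1-\gamma)(1-\rho)}\right)^{\frac1{1-\delta}}.$$
*If $\delta<2/3$, then $(\|L\|-d\ell)/\sqrt{\ell/\epsilon}$ tends to a centered Gaussian with variance $d\sum_q\sigma_q^2/(2(1-\delta)N)$.*

*Proof.* Here $\mathcal C$ consists of the doubly substochastic matrices on the active queues. So $\nu$ is saturated and $K=\{(a_i+b_j):a,b\ge0\}$. The constant vector $\mathbf 1/d$ lies in $K$, and $\nu-\mathbf 1/d$ has zero row and column sums. Hence $u=\mathbf 1/d$, $|u|^2=N/d$ and $\|L\|=d\langle u,L\rangle$. By (8) in the Appendix and Theorem 1, $\|L\|=dW^*+O(1/\epsilon)$ w.o.p. Now apply Theorems 1 and 3(b). ∎

**Corollary 2.** *In Corollary 1, suppose that $d=N$ and all variances equal $\sigma^2$. Then $DC-\rho\sim(N-1)\sigma^2/\ell$, and $L/\ell\Rightarrow(a_i+b_j)_{ij}$, where one uniformly chosen $a_i$ is zero and the other $2N-1$ coefficients are uniform on the unit simplex. In particular,*
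$$L_{ij}/\ell\ \Rightarrow\ \tfrac1N\,\mathrm{Beta}(1,2N-2)+\tfrac{N-1}N\,\mathrm{Beta}(2,2N-3),$$
*where the right side is a mixture of laws.*

*Proof.* The projection $Q$ has rank $2N-2$, which gives the duty cycle. Every point of $\Omega$ has a unique representation $(a_i+b_j)$ with $a,b\ge0$, $\min_ia_i=0$ and $\sum_ia_i+\sum_jb_j=1$. This divides $\Omega$ into $N$ congruent simplices with disjoint interiors. Apply Theorem 3(a). ∎

## IV. Discussion

### A. How the Feedback Finds Its Level

The following picture of the saturated case is heuristic and is not used in the proofs. While a schedule is held, its weight falls at average rate $\kappa$. Each reconfiguration restores about $g(W^*)$ units of weight. The blocked fraction of time is therefore about $\kappa\Delta_r/g(W^*)$, which equals the spare capacity $\epsilon$ precisely at $W^*=\ell$. Below that level the network is effectively overloaded, and above it the queues drain.

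Blocking moves the queues in the direction $\nu$. Since $Q\nu=0$, it exerts no force along $\Omega$, and the shape of the backlog diffuses freely. There are thus three time scales: $1/\epsilon$ for one schedule, $\ell/\epsilon$ for the level, and $\ell^2$ for the shape.

### B. Relation to Earlier Work

The bound in [1, Theorem 1] has order $\epsilon^{-1/\delta}+\epsilon^{-1-1/(1-\delta)}$. The closest later work is by Wang, Maguluri and Javidi [3]. They study AMW in a non-blocking switch with all ports saturated and all rates positive. They prove multiplicative state space collapse, relate the mean schedule duration to the queue lengths by balancing the schedule weight, and deduce heavy-traffic bounds on the mean backlog. The weight balance, and the resulting growth order in that setting, are due to them. We turn the balance into a slot-by-slot identity. This yields concentration, the duty-cycle expansion and the limit laws, for general topologies and proposal rules.

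Related threshold policies appear in [4] and [5]. The latter bounds a fractional moment of the backlog when one queue is served at a time.

Deterministic limits caused by queue-dependent overhead are known in random access. Bouman, Borst, Boxma and van Leeuwaarden [6] prove one for a single queue with back-offs. Castiel, Borst, Miclo, Simatos and Whiting [7] prove a process-level limit for a complete interference graph. In those models the switching rates are prescribed functions of the queues, and the limit is one-dimensional. Here the switching rate arises from the threshold rule (1), and the limit generally has a random multidimensional shape.

For MaxWeight without reconfiguration delay, Kang and Williams [11] study the reflected Brownian approximation of a switch. Maguluri and Srikant [9] compute its mean backlog, and Jhunjhunwala and Maguluri [12] study the joint law. There the mean backlog is proportional to the arrival variance, whereas $\ell$ is independent of it.

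Our collapse estimate adapts the drift method of [8]–[10]. The correction term is an instance of the perturbed test function method [16]. The comparison of reflected paths follows Tanaka [14].

## V. Conclusion

Under saturated heavy traffic and power-law hysteresis, the adaptive policies of [1] that satisfy Assumption 2 settle at the shortest mean schedule duration compatible with stability, to first order. We have determined the resulting queue level and the limit law of the queue matrix.

The results have three limitations. For unsaturated traffic we prove only the bounds (3). For $\delta\ge2/3$ we do not identify the fluctuation law. Finally, all limits are taken with the network and policy fixed, and they describe loads at which $G\ll g(\ell)\ll\ell$. They should not be read as numerical predictions for the simulations in [1], where $\delta=0.01$ and where $G$ can be of order $N!$.

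## Appendix

We use two known facts.

**Fact 1** (a form of Hajek's bound [13]). *Let $U(t)$ be stationary and adapted, with $|U(t+T)-U(t)|\le h$ for some $h\ge1$. Suppose that $\mathbb E[U(t+T)-U(t)\mid\mathcal F_t]\le-1$ whenever $U(t)\ge v$. Then*
$$\Pr\{U\ge v+h+x\}\le4h^2e^{-x/(2h^2)}.$$

Indeed, for $\eta=1/(2h^2)$ one has $\mathbb E[e^{\eta U(t+T)}\mid\mathcal F_t]\le(1-\eta/2)e^{\eta U(t)}+e^{\eta(v+h)}$. Iterate this, apply Markov's inequality given $\mathcal F_0$, and let the time tend to infinity.

**Fact 2** ([14], [15]). *Let $\Omega$ be compact and convex. Let $w$ be a continuous path in its affine hull with $w(0)\in\Omega$. There is a unique continuous path $k$ of locally finite variation, with $k(0)=0$, such that $y=w+k$ stays in $\Omega$ and $\int\langle y-z,dk\rangle\le0$ on every interval, for every continuous $\Omega$-valued $z$. The map $w\mapsto y$ is continuous for locally uniform convergence. For Brownian $w$, the path $y$ is normally reflected Brownian motion. If $w$ is isotropic and driftless, the uniform law on $\Omega$ is invariant.*

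Below, $\epsilon$ is sufficiently small. By stationarity and a union bound, an estimate that holds w.o.p. in one slot holds w.o.p. throughout any interval of length polynomial in $1/\epsilon$.

### A. Proof of Theorem 1

**Geometry.** We have $c|L|\le W^*\le C|L|$. The function $x\mapsto\max_{D\in\mathcal D}\langle x,D-\nu\rangle$ is nonnegative and Lipschitz, and it vanishes exactly on $K$. Hoffman's error bound for linear inequalities therefore gives
$$c\operatorname{dist}(L,K)\le W^*-\langle\nu,L\rangle\le C\operatorname{dist}(L,K).\tag{5}$$

Let $F$ be the face of $\mathcal C$ that has $\nu$ in its relative interior. The span of $K$ is the orthogonal complement of $F-\nu$. Fix $x^\circ$ in the relative interior of $\Omega$. It exposes $F$, so for $D\in\mathcal D$,
$$P(\nu-D)=0\ \text{ if }D\in F,\qquad\langle x^\circ,\nu-D\rangle\ge c\ \text{ if }D\notin F.\tag{6}$$

Let $R(t)$ indicate that slot $t$ is blocked. Let $B(t)$ indicate that it is not blocked and $D(t)\notin F$. All other slots are called *regular*. By (6),
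$$PL(t+1)-PL(t)=P(A-\lambda)+(R-\epsilon)u+B\,P(\nu-D).\tag{7}$$

**Two lemmas.** Let $I(t)$ indicate a reconfiguration. Define the weight deficits before and after the decision, and the gain, by
$$\Gamma^-(t)=W^*(t)-\langle L(t),S(t-1)\rangle,\qquad\Gamma(t)=W^*(t)-\langle L(t),S(t)\rangle,\qquad J=\Gamma^--\Gamma.$$

**Lemma 1.**

*(a) W.o.p., $\Gamma\le\Gamma^-\le g(W^*)+C\Lambda$. W.o.p., $I=1$ implies $\Gamma\le C\Lambda$ and $|J-g(W^*)|\le C\Lambda$.*

*(b) Every moment of $|L|$ is bounded by a polynomial in $1/\epsilon$. For some $k_0$, $|L|\le\epsilon^{-k_0}$ w.o.p.*

*(c) W.o.p., $\operatorname{dist}(L,K)\le C(g(W^*)+\Lambda)$.*

The proof is in Appendix B. All variables below are polynomially bounded in $|L|$ and $1/\epsilon$. By (b) and Cauchy–Schwarz, w.o.p. estimates may therefore be used inside expectations, at a cost of $O(\epsilon^k)$ for every $k$.

Put $\hat g(t)=g(\max\{W^*(t),\ell/2\})$, so that $\hat g\ge c/\epsilon$. In an unblocked slot $\langle L,D\rangle=W^*-\Gamma$. Hence Lemma 1 and (5) give, w.o.p.,
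$$\operatorname{dist}(L,K)+|L-PL|+|W^*-\langle\nu,L\rangle|+|W^*-\langle u,L\rangle|+(1-R)|\langle L,\nu-D\rangle|\le C\hat g.\tag{8}$$

**Lemma 2.** *For each choice of the sign $\pm$ there is a decomposition into jointly stationary processes,*
$$R(t)-\epsilon=f(t)+\chi(t+1)-\chi(t)+m(t)+p(t)+e(t),\tag{9}$$
*with the following properties.*

- *$|f|\le C\epsilon$ and $\pm f\le\pm\epsilon\,(g(\ell_\pm)/\hat g-1)$. The latter is an equality if $\nu$ is saturated.*
- *$m(t)$ is $\mathcal F_{t+1}$-measurable, $\mathbb E[m(t)\mid\mathcal F_t]=0$, and $|m|\le C\epsilon$.*
- *$0\le p\le\Delta_r$, and $p=0$ when $W^*\ge\ell/2$.*
- *$\chi$ is adapted. W.o.p., $|\chi|\le C$ and $|e|\le C(1/\ell+\epsilon^2+\epsilon B+\Lambda\epsilon R)$.*

The proof is in Appendix C. Sum (9) over an interval of polynomial length $T$, and absorb the term $C\Lambda\epsilon\sum R$ into the left side. This gives $\sum R\le C(1+\epsilon T+\sum p)$ w.o.p. Consequently, w.o.p.,
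$$\sum|e|\le C\Big[(1/\ell+\Lambda\epsilon^2)T+\epsilon\sum B+\Lambda\epsilon\big(1+\sum p\big)\Big].\tag{10}$$

Define $X=PL-\chi u$ and the bounded martingale differences $M=P(A-\lambda)+mu$. By (7) and (9),
$$X(t+1)-X(t)=M+(f+p+e)u+B\,P(\nu-D).\tag{11}$$

**The Lyapunov function.** Fix a sign and put $z=\pm(W^*-\ell_\pm)$. We must show that $z(0)\le Cr$ w.o.p. Let $\theta=r/(\Lambda\ell)$. The definition of $r$ gives
$$\frac1\epsilon=o(r),\qquad\frac1{\epsilon r}+\epsilon=o(\theta),\qquad\frac{\Lambda^2}{r}+\frac1\ell+\Lambda\epsilon^2=o\Big(\frac{\epsilon r}{\ell}\Big).\tag{12}$$
Let $\bar X$ be the point of $\ell_\pm\Omega$ nearest to $X$, and define
$$H=|X-\bar X|,\qquad n=(X-\bar X)/H,\qquad U=H-\theta\langle x^\circ,X\rangle,$$
with $n=0$ if $H=0$.

Consider a slot in which $z\ge r$ and the w.o.p. estimates hold. Concavity of $g$ gives
$$\hat g\le C\epsilon^{-1}(1+z/\ell)\le Cz/(\epsilon r)=o(z).$$
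By (8), $X$ is within $C\hat g$ of both $L$ and $K$, and $\langle u,X\rangle=W^*+O(\hat g)$. Any $x\in K$ is within $C|\langle u,x\rangle-\ell_\pm|$ of $\ell_\pm\Omega$, as one sees by rescaling $x$. Also $\langle u,\bar X\rangle=\ell_\pm$, and $\theta|X|\le C\theta(\ell+z)=o(z)$. It follows that
$$cz\le H\le Cz,\qquad cz\le U\le Cz,\qquad\pm\langle n-\theta x^\circ,u\rangle\ge c.$$

Lemma 2 gives $\pm f\le-c\epsilon r/\ell$. For the upper sign $p=0$, so for either sign $p\langle n-\theta x^\circ,u\rangle\le-cp$. If $B=1$, then $\bar X\in K$ together with (6), (8) and (12) gives
$$\langle n-\theta x^\circ,P(\nu-D)\rangle\le\frac{\langle X,\nu-D\rangle}{H}-c\theta\le\frac{C}{\epsilon r}-c\theta\le-\frac{c\theta}2.$$

We now use the inequality $|x+a|\le|x|+\langle x,a\rangle/|x|+|a|^2/(2|x|)$, with $x=X-\bar X$ and $a$ the bounded increment (11). It yields
$$U(t+1)-U(t)\le\langle n-\theta x^\circ,M\rangle-\frac{c\epsilon r}{\ell}-cp-c\theta B+C|e|+\frac Cr.\tag{13}$$

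**Excursions.** Let $T_0$ be the integer part of a sufficiently large fixed power of $1/\epsilon$. By Azuma's inequality, w.o.p. the first term in (13) sums to at most $\Lambda\sqrt T$ over every subinterval of $[-T_0,0]$, where $T$ is its length.

Suppose that $z(0)\ge r$. Let $T\le T_0$ be maximal such that $z\ge r$ throughout $[-T,0]$. Sum (13), and absorb the errors using (10) and (12). This gives
$$U(0)\le U(-T)+1+\Lambda\sqrt T-c\epsilon rT/\ell.$$
If $T=T_0$, the right side is negative by Lemma 1(b), whereas $U(0)>0$. So $T<T_0$. Then $z(-T)\le r+C$ and $U(-T)\le Cr$. Maximizing over $T$ gives
$$U(0)\le Cr+C\Lambda^2\ell/(\epsilon r)\le Cr.$$
Hence $z(0)\le Cr$, which proves (3). The moment statements follow from Lemma 1(b). ∎

### B. Proof of Lemma 1

(a) At a good slot, (1) gives $\Gamma\le G+g(W^*)$, whether or not the proposal is accepted. We always have $\Gamma\le\Gamma^-$ and $\Gamma^-(t+1)\le\Gamma(t)+C$. Since $g$ is subadditive, $g(W^*)$ changes by at most $C$ per slot.

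By Assumption 2 and Markov's inequality, each block of $\lceil2G\rceil$ slots contains a good slot with conditional probability at least $1/2$. So w.o.p. one of the preceding $\Lambda$ slots is good. This proves the first claim.

If $I=1$, then $J>g(W^*-\Gamma)\ge g(W^*)-g(\Gamma)$. Thus $\Gamma=\Gamma^--J\le g(\Gamma)+C\Lambda$, and sublinearity forces $\Gamma\le C\Lambda$. It follows that $g(W^*)-C\Lambda\le J\le\Gamma^-$, as required.

**A window estimate.** For (b) and (c), fix $T\ge1$ and suppose that $w=W^*(t)$ satisfies $g(w)\ge C_0T$, where $C_0$ is large. Then $g(w)\le w/5$, and $W^*$ stays in $[0.9w,1.1w]$ during $[t,t+T]$. Call a slot $s\in[t,t+T)$ *efficient* if
$$\langle L(s),D(s)\rangle\ge W^*(s)-2g(w).$$
This event belongs to $\mathcal F_s$.

Let $s_0$ be the first good slot after $t$. From $s_0$ to the end of the window,
$$\Gamma\le G+g(1.1w)+CT\le2g(w).$$
The sum of the gains $J$ after $s_0$ in the window obeys the same bound. Each reconfiguration in that period gains more than $g(w/2)\ge g(w)/2$, so there are at most four of them. Every unblocked slot of the window from $s_0$ on is efficient. Given $\mathcal F_t$, the expected number of inefficient slots is therefore at most $G+5\Delta_r$.

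(b) Take $T=\lceil C_1/\epsilon\rceil$. If $|L(t)|$ exceeds a sufficiently large power of $1/\epsilon$, then $C_0T\le g(w)\le\epsilon w/10$. In an efficient slot, $\langle L,\lambda-D\rangle\le-\epsilon W^*+2g(w)$. The conditional drift of $|L|$ is then at most
$$\big(\langle L,\lambda-D\rangle+C\big)/|L|\le-c\epsilon.$$
In other slots it is at most $C$. For large $C_1$ the $T$-step drift is at most $-1$. Fact 1 with $h=CT$ proves (b).

(c) Let $\xi$ be $L$ minus its nearest point in $K$. Put $V=|\xi|-C_2g(W^*)$. We choose the constants $C_2$, $T$ and $v$ sufficiently large, in that order.

If $V(t)\ge v$, then $|L(t)|\ge v$, so the window estimate applies. Also $|\xi|\ge C_2g(w)+v/2$ throughout the window. Since $L-\xi\in K$, (5) gives, in an efficient slot,
$$\langle\xi,\nu-D\rangle\le\langle L,\nu-D\rangle\le2g(w)-c|\xi|.$$
The conditional drift of $|\xi|$ in such a slot is at most
$$-c+2/C_2+\epsilon|\nu|+C/v\le-c/2.$$
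In other slots it is at most $C$. For large $T$, the $T$-step drift of $|\xi|$ is thus at most $-2$. Since $g'(x)\to0$, for large $v$ the term $C_2g(W^*)$ changes by at most $1$ in the window. Apply Fact 1 to $V$ with $x=\Lambda$. ∎

### C. Proof of Lemma 2

In a regular slot, $D_q=S_q$ for every tight $q$. Otherwise $D\in F$ could be raised in coordinate $q$ within $\mathcal C$. Since $\nu$ is a convex combination of points of $F$ with positive weight on $D$, the same would hold for $\nu$, contradicting tightness.

**The correction term.** For the upper sign, let $v_q=2\nu_q-1$ for all $q$. For the lower sign, use this value at tight queues and $v_q=\nu_q-1$ at the others. In regular slots put
$$\kappa(t)=\langle D(t)-\nu,\ S(t)-\nu+v\rangle,$$
and in all other slots put $\kappa(t)=\kappa_\pm$. The contribution of queue $q$ to this inner product is as follows.

| $(S_q,D_q)$ | $v_q=2\nu_q-1$ | $v_q=\nu_q-1$ |
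|---|---|---|
| $(0,0)$ | $\nu_q(1-\nu_q)$ | $\nu_q$ |
| $(1,1)$ | $\nu_q(1-\nu_q)$ | $0$ |
| $(1,0)$ | $-\nu_q^2$ | $0$ |

The last row does not occur at tight queues. Hence $\pm\kappa(t)\le\pm\kappa_\pm$, with equality if $\nu$ is saturated. Define
$$\Phi(t)=\langle L(t),\ S(t-1)-\nu+v-Pv\rangle,\qquad\zeta(t)=S(t)-\nu+v-Pv.$$
By Lemma 1(a) and (8), $|\Phi|\le C\hat g$ w.o.p. Direct subtraction gives
$$\Phi(t+1)-\Phi(t)=J+\langle A-D,\zeta\rangle.$$
In a regular slot, (6) gives $\langle\nu-D,\zeta\rangle=-\kappa(t)$. Therefore, in every slot,
$$J=\kappa(t)+\Phi(t+1)-\Phi(t)-\langle A-\lambda,\zeta\rangle+O(\epsilon+R+B).\tag{14}$$

**From gains to blocked slots.** Let $b(t)\in[0,\Delta_r-1]$ be the number of slots from $t$ onward that are blocked by reconfigurations made before $t$. Checking the cases $I=0$ and $I=1$ gives
$$R(t)=(\Delta_r-b(t))I(t)-b(t+1)+b(t).\tag{15}$$
Let $\psi=(\Delta_r-b)I-\Delta_rJ/\hat g$ and $p=\max\{\psi,0\}\mathbf 1\{W^*<\ell/2\}$. We claim that $\psi=p+O(\Lambda\epsilon R)$ w.o.p. There are three cases.

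- If $I=0$, then $\psi=p=0$.
- If $I=1$ and $b=0$, Lemma 1(a) gives $\psi=\Delta_r(1-g(W^*)/\hat g)+O(\Lambda\epsilon)$. The main term is nonnegative, and it vanishes when $W^*\ge\ell/2$.
- If $I=1$ and $b>0$, another reconfiguration occurred within the last $\Delta_r$ slots. Lemma 1(a) at that time gives $J\le\Gamma^-\le C\Lambda$ now. Lemma 1(a) at the present time then gives $g(W^*)\le C\Lambda$. So $W^*<\ell/2$ and $\psi\ge-C\Lambda\epsilon$.

This proves the claim.

Finally, $\hat g(t+1)/\hat g(t)=1+O(1/\ell)$. Hence, w.o.p.,
$$\frac{\Phi(t+1)-\Phi(t)}{\hat g(t)}=\frac{\Phi(t+1)}{\hat g(t+1)}-\frac{\Phi(t)}{\hat g(t)}+O(1/\ell).$$
Substitute the claim and (14) into (15). This gives (9) with
$$f=\frac{\Delta_r\kappa(t)}{\hat g}-\epsilon,\qquad\chi=\frac{\Delta_r\Phi}{\hat g}-b,\qquad m=-\frac{\Delta_r\langle A-\lambda,\zeta\rangle}{\hat g},$$
and with $e$ the remainder. The stated properties follow from $\hat g\ge c/\epsilon$ and $\Delta_r\kappa_\pm=\epsilon g(\ell_\pm)$. ∎

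### D. Proof of Theorem 2

From now on $\nu$ is saturated. Put $Y=u/|u|^2+QL/\ell$, which lies in the affine hull of $\Omega$. By Theorem 1 and (8), both $|Y-L/\ell|$ and $\operatorname{dist}(Y,\Omega)$ are $O(r/\ell)$ w.o.p. Since $Qu=0$, (7) gives
$$\ell\,(Y(t+1)-Y(t))=Q(A-\lambda)+B\,Q(\nu-D).\tag{16}$$
For $x\in\Omega$, the vector $Y-x$ lies in the range of $Q$. By (8), w.o.p. $B=1$ implies
$$\langle Y-x,Q(\nu-D)\rangle=-\langle x,\nu-D\rangle+O(r/\ell),\tag{17}$$
uniformly in $x\in\Omega$.

The stationary drift of $\ell^2|Y-x^\circ|^2$ is zero. By (16) and (17),
$$2\ell\,\mathbb E\big[B\big(\langle x^\circ,\nu-D\rangle+O(r/\ell)\big)\big]=\operatorname{tr}(Q\Sigma)+o(1).$$
Together with (6), this yields
$$\mathbb EB=O(1/\ell),\qquad\mathbb E[B\langle x^\circ,\nu-D\rangle]=\frac{\operatorname{tr}(Q\Sigma)+o(1)}{2\ell}.\tag{18}$$
Stationarity also gives $\mathbb ED=\lambda$. Thus
$$\epsilon=\mathbb E\langle x^\circ,\nu-D\rangle=\mathbb ER+\mathbb E[B\langle x^\circ,\nu-D\rangle].$$
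Since $DC=1-\mathbb ER$, this proves (4). It also shows that $\mathbb ER\le\epsilon$.

By Theorem 1 and the third case in Appendix C, $bI=0$ w.o.p. Taking expectations in (15) gives $\Delta_r\mathbb EI\sim\mathbb ER\sim\epsilon$, which is the claim about schedule durations. ∎

### E. Proof of Theorem 3

(a) The case where $\Omega$ is a point is immediate, so assume that it is not. The laws of $Y(0)$ are tight and their limit points are supported on $\Omega$. Pass to a subsequence along which $Y(0)\Rightarrow\mu$.

Using (16), write the linear interpolation of $s\mapsto Y(\ell^2s)$ as $y_\epsilon=w_\epsilon+k_\epsilon$. Here $w_\epsilon$ consists of $Y(0)$ and the arrival terms, while $k_\epsilon$ collects the terms containing $B$. Fix a time horizon. By (18), the total variation $\mathrm{TV}(k_\epsilon)$ on that horizon has bounded expectation.

The nonzero vectors $Q(\nu-D)$ form a finite set, and $\langle x,\nu-D\rangle\ge0$ on $\Omega$. So (17) shows that, w.o.p. throughout the horizon,
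$$\operatorname{dist}(y_\epsilon,\Omega)\le Cr/\ell,\qquad\langle y_\epsilon-x,\dot k_\epsilon\rangle\le C(r/\ell)|\dot k_\epsilon|\quad\text{for all }x\in\Omega.$$

By Donsker's theorem for bounded triangular arrays, $w_\epsilon$ converges in law to a Brownian motion $w$ with covariance $Q\Sigma Q$ and initial law $\mu$. Realize the processes on one space so that $w_\epsilon\to w$ uniformly, almost surely. Let $y=w+k$ be the reflected path of Fact 2. Then
$$\begin{aligned}\tfrac12|k_\epsilon(s)-k(s)|^2&=\int_0^s\langle y_\epsilon-y,dk_\epsilon\rangle+\int_0^s\langle y-y_\epsilon,dk\rangle-\int_0^s\langle w_\epsilon-w,dk_\epsilon-dk\rangle\\&\le\big(Cr/\ell+\sup|w_\epsilon-w|\big)\big(\mathrm{TV}(k_\epsilon)+\mathrm{TV}(k)\big)\end{aligned}$$
w.o.p. For the second integral we applied Fact 2 to the projection of $y_\epsilon$ onto $\Omega$. Hence $y_\epsilon(s)\to y(s)$ in probability. Since $Y$ is stationary, $y(s)$ has law $\mu$ for every $s$. So $\mu$ is invariant.

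It remains to prove uniqueness. By the inequality in Fact 2, two reflected paths driven by the same increments never move apart. Fix $\eta>0$. From any starting point, the straight path to $x^\circ$ needs no reflection. The covariance is nondegenerate on the range of $Q$, so by continuity $|y(1)-x^\circ|<\eta/2$ with positive probability. Using a finite $\eta/2$-net of starting points, $\Pr\{|y(1)-x^\circ|<\eta\}$ is bounded away from zero uniformly over $\Omega$.

Now run two copies independently until both are within $\eta$ of $x^\circ$ at an integer time, which happens almost surely. Afterwards drive them by the same increments. Any two invariant laws are therefore within Wasserstein distance $2\eta$, and so they coincide. If all variances are equal, $w$ is isotropic and Fact 2 identifies $\mu$. Since $L/\ell-Y\to0$ in probability, (a) follows.

(b) Let $Z=\langle u,X\rangle-\ell$. W.o.p. we have $Z=W^*-\ell+O(1/\epsilon)$, $p=0$, and
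$$f=\epsilon\big((W^*/\ell)^{-(1-\delta)}-1\big)=-(1-\delta)\frac{\epsilon Z}{\ell}+O\Big(\frac1\ell+\frac{\epsilon r^2}{\ell^2}\Big).$$
Put $\alpha=(1-\delta)|u|^2\epsilon/\ell$. By (11), (18) and $\mathbb ER\le\epsilon$,
$$Z(t+1)=(1-\alpha)Z(t)+\langle u,A(t)-\lambda\rangle+|u|^2m(t)+\omega(t),$$
where $\mathbb E|\omega|\le C(1/\ell+\Lambda\epsilon^2+\epsilon r^2/\ell^2)$.

Iterate this recursion from $-T$ to $0$, with $T=\lceil\Lambda/\alpha\rceil$. The initial term $(1-\alpha)^TZ(-T)$ tends to zero. The discounted sum of the $m(t)$ has variance $O(\epsilon^2/\alpha)=o(\ell/\epsilon)$. The discounted sum of the $\omega(t)$ has mean absolute value at most
$$\mathbb E|\omega|/\alpha\le C\Lambda^4(1/\epsilon+\epsilon\ell).$$
This is $o(\sqrt{\ell/\epsilon})$ because $0<\delta<2/3$. What remains is
$$\sum_{s=1}^T(1-\alpha)^{s-1}\langle u,A(-s)-\lambda\rangle.$$
Its terms are independent, centered and bounded, and its variance is $(1+o(1))\,u^{\mathsf T}\Sigma u/(2\alpha)$. Lindeberg's theorem gives the Gaussian limit.

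This sum is independent of $Y(-T)$. By (16) and (18),
$$\mathbb E|Y(0)-Y(-T)|\le C\big(\sqrt T/\ell+T/\ell^2\big)\to0.$$
This proves joint convergence with independent limits. ∎

### F. Proof of Proposition 1

The stationary drift of the installed weight $\langle L(t),S(t-1)\rangle$ is zero, as in [3]. We have $\langle D,S\rangle=\sum_qD_q$ and $\mathbb ES\ge\mathbb ED=\lambda$. Therefore
$$\mathbb EJ=\sum_q\lambda_q(1-\mathbb ES_q)\le\sum_q\lambda_q(1-\lambda_q)\le\kappa-\epsilon\sum_q\nu_q(1-2\nu_q).\tag{19}$$

Since $\delta>1/2$, the quantity $\epsilon^2\ell$ grows polynomially in $1/\epsilon$. Hence both $1/(\epsilon\ell)$ and $r^2/\ell^2$ are $o(\epsilon)$.

Under AMW, $J\ge g(W^*)I$. W.o.p. the one-slot change of $g(W^*)$ is $O(1/(\epsilon\ell))$. Multiply (15) by $g(W^*)$, take expectations, and use stationarity to move the increment from $b$ to $g(W^*)$. This gives
$$\Delta_r\mathbb EJ\ge\mathbb E[g(W^*)R]-o(\epsilon)=\kappa\Delta_r+g'(\ell)\,\mathbb E[(W^*-\ell)R]-o(\epsilon).$$
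The last step uses Taylor's formula, Theorem 1 and $\mathbb ER=\epsilon-O(1/\ell)$. Since $g'(\ell)$ has order $1/(\epsilon\ell)$, comparison with (19) yields
$$\mathbb E[(W^*-\ell)R]\le-c\epsilon^2\ell.$$

Finally, multiply (9) by $W^*-\ell$ and take expectations. The term $f$ contributes $O(\epsilon r^2/\ell)$. The increment of $\chi$ contributes $O(1)$, by stationarity and the bounded increments of $W^*$. The term $m$ contributes zero, $p$ vanishes w.o.p., and $e$ contributes $O(r/\ell+\Lambda\epsilon^2r)$. All of these are $o(\epsilon^2\ell)$. Thus
$$\epsilon\,\mathbb E[W^*-\ell]=\mathbb E[(W^*-\ell)R]+o(\epsilon^2\ell),$$
and the claim follows. ∎
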